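# Communication-Optimal Federated Gradient Boosting Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Horizontal federated learning aims to train Gradient Boosting Decision Trees (GBDTs) as accurately as on the pooled data, while the parties exchange as little as possible. Existing methods with such a guarantee send histograms or sampled records, so their cost is at least linear in the number of features $d$. We show that the true cost grows as $\sqrt d$. For two parties with arbitrary data, trees with $k$ leaves, and fixed accuracy and ensemble weight, $\tilde\Theta(k\sqrt d)$ bits are necessary and sufficient for the entire training process. For small trees, this is less than the length of one record. More generally, $\tilde O(\sqrt b\log|\mathcal H|)$ bits suffice to boost any finite class $\mathcal H$ on $b$-bit records. The square-root dependence extends to $M$ parties with an overhead quadratic in $M$. Given enough records, the two-party protocol can be made differentially private with no extra communication. The results are information-theoretic, and the local computation is exponential in $b$.

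## 1 Introduction

In horizontal federated learning, several organizations hold different records with the same features and want one common model. Li, Wen, and He (2020) asked whether they can train a GBDT that is as good as the one trained on the pooled data, cheaply and without disclosing records. Their framework SimFL uses hashing to exploit the similarity between the parties' data. It performs well in experiments. However, its error bound does not imply pooled accuracy, and it broadcasts hash values for every record. Other approaches are limited in one of two ways.

*Model accuracy:* Federated functional gradient boosting (Shen et al. 2021) exchanges functions instead of data. When the feature distributions differ, it is only guaranteed to reach a neighborhood of the optimum.

*Efficiency:* Histogram aggregation (Chen and Guestrin 2016; Tian et al. 2020) sends $\Omega(d)$ numbers per node. The general protocols of distributed learning theory send examples (Balcan et al. 2012; Daumé et al. 2012; Kane et al. 2019). For $k$-leaf trees and constant error they use $\tilde O(kd)$ bits, while the general lower bound of Balcan et al. is $\tilde\Omega(k)$. The gap is the length of one example. Acharya et al. (2019) asked when $o(d)$ bits suffice. They obtained positive results for linear models under norm assumptions on i.i.d. features. For dense bounded features they proved negative results, for one-pass protocols with linear outputs.

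We close this gap for two parties, and neither end of it is the answer.

1. Our protocol, RootFL, competes with every ensemble of total weight $R$ over a finite class $\mathcal H$ using $\tilde O(\sqrt b\,\log|\mathcal H|\,R^2/\varepsilon^2)$ bits, where $\varepsilon$ is the excess loss. Sending a random sample costs the same expression with $b$ in place of $\sqrt b$.
2. For $k$-leaf trees, every protocol needs $\Omega(k\sqrt d)$ bits, whatever kind of model it outputs.
3. We extend the upper bound to many parties, to unseen data, and to differential privacy.

The basic idea is to use similarity between gradient statistics instead of between records. Near a pooled optimum, the two parties' gradients almost cancel. Each party can then predict what the other is about to say, and hashing makes the messages short. When the prediction is poor, the messages are long, but they then contain trees that reduce the loss. The loss can only fall by a bounded amount.

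We use several known tools. The data summary is that of private multiplicative weights (Hardt and Rothblum 2010; Hardt, Ligett, and McSherry 2012), and messages are compressed as in Braverman and Rao (2011). The new step is to charge the cost of compression to the progress of boosting. The lower bound applies the method of Bar-Yossef et al. (2004) to a distribution inspired by fingerprinting codes (Bun, Ullman, and Vadhan 2014).

## 2 Preliminaries

**Gradient Boosting Decision Trees.** Records $(x,y)$ lie in a finite set $\mathcal Z=\mathcal X\times\mathcal Y$ with $|\mathcal Z|<2^b$ for an integer $b$. The base class $\mathcal H$ is a finite set of functions $\mathcal X\to[-1,1]$, with $\mathcal H=-\mathcal H$ and $|\mathcal H|\ge2$. The ensembles of weight $R$ form the set $\mathcal F_R=R\cdot\mathrm{conv}(\mathcal H)$.

In the main example there are $d$ features with $q$ bins each, and $\mathcal H$ consists of the trees with at most $k$ leaves and values $\pm1$. Then $b=O(d\log q+\log|\mathcal Y|)$ and $\log|\mathcal H|=O(k\log(dq))$. The set $\mathcal F_R$ contains every sum of $k$-leaf regression trees whose largest absolute leaf values add up to at most $R$.

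A loss $\ell(t,y)\ge0$ is *admissible* if it is convex in $t$, $\ell(0,y)\le1$, and its derivative $\ell'$ in $t$ is 1-Lipschitz with $|\ell'|\le1$. An example is the logistic loss $\ln(1+e^{-yt})$ with $y=\pm1$.

**Sampling by Hashing.** We use the following protocol.

**Lemma 1** (Braverman and Rao 2011, Theorem 2.1). *Suppose a sender knows a distribution $\pi$ on a finite set and a receiver knows $\pi'$. For $\delta\le1/2$, there is a public-coin protocol with expected communication $O(\mathrm{KL}(\pi\|\pi')+\log(1/\delta))$ in which the sender obtains a sample from $\pi$, and the receiver obtains the same sample with probability at least $1-\delta$.*

**Notation.** We write $\nu[\phi]$ for the integral of $\phi$ against a measure $\nu$, and $\mathrm{clip}_c$ for truncation to $[-c,c]$. The Hellinger distance $\mathrm{Hel}(\pi,\pi')=\|\sqrt\pi-\sqrt{\pi'}\|_2$ satisfies $\mathrm{TV}\le\mathrm{Hel}$ and $\mathrm{Hel}^2\le\min(2,\mathrm{KL})$. The notation $\tilde O$ hides factors polylogarithmic in $b$, $\log|\mathcal H|$, $R/\varepsilon$ and $M$.

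## 3 Problem Statement

There are $M$ parties $P_1,\dots,P_M$. Party $P_m$ holds $N_m$ records, and the sizes and their sum $N$ are public. Let $\nu_m$ give mass $1/N$ to each record of $P_m$, and let $\nu=\sum_m\nu_m$. The pooled loss is
$$L(f)=\nu[\ell(f(x),y)].$$
We assume nothing about the labels or about how the records are divided. Theorem 1 and Corollary 1 hold more generally for any nonnegative measures $\nu_1,\nu_2$ of total mass at most 1.

**Communication model.** The parties share random coins and broadcast bits. The cost of a protocol is the worst-case total number of bits.

**Problem definition.** Given $0<\varepsilon\le1\le R$, all parties must output the same function $f$, with
$$L(f)\le\min_{f^*\in\mathcal F_R}L(f^*)+\varepsilon.\tag{1}$$
The output need not lie in $\mathcal F_R$.

A cheap protocol cannot imitate centralized split finding. Let $P_1$ hold the positive records $\mathbf 1$ and $\mathbf 1_U$, and let $P_2$ hold the negative records $\mathbf 0$ and $\mathbf 1-\mathbf 1_V$, where $U,V\subseteq[d]$. A perfect split exists exactly when $U\cap V\neq\emptyset$. By the set disjointness bound (see Bar-Yossef et al. 2004), finding the best first split already takes $\Omega(d)$ bits.

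## 4 The RootFL Framework

**An Overview of RootFL.** Let $M=2$. The parties maintain a model $f$, initially zero, and a distribution $\mu$ that summarizes the data of $P_1$. Define
$$g(x,y)=-\ell'(f(x),y),\qquad G_f(h)=\nu_1[gh]+\nu_2[gh].$$
By smoothness,
$$L(f+\eta h)\le L(f)-\eta\,G_f(h)+\eta^2/2\qquad(h\in\mathcal H).\tag{2}$$

We add to $\mathcal Z$ a dummy record on which every function $gh$ is zero, and start with $\mu$ uniform on the enlarged set. Each round has a summary stage, which improves $\mu$, and a training stage, which improves $f$. The parameters are
$$\alpha=\frac{\varepsilon}{16R},\qquad \Lambda=\ln\frac{700(|\mathcal H|+1)b}{\alpha^2},\qquad \beta=\frac\Lambda\alpha,$$
$$B=\Big\lceil\frac{\sqrt b}{\Lambda}\Big\rceil,\qquad K=\Big\lceil\frac{2b}{\alpha^2B}+\frac4{\alpha^2}\Big\rceil,\qquad \tau=\frac1{\sqrt K}.$$

### 4.1 The Summary Stage

Given $f$ and $\mu$, define two distributions on $\mathcal H\cup\{\bot\}$:
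$$\pi_\mu(h)\propto e^{\beta(\nu_1[gh]-\mu[gh])},\qquad \pi'_\mu(h)\propto e^{\beta(-\nu_2[gh]-\mu[gh])}.$$
In both, the stop symbol $\bot$ has unnormalized weight $e^{2\alpha\beta}$. Party $P_1$ knows $\pi_\mu$, which favors trees on which the summary is wrong. Party $P_2$ knows $\pi'_\mu$, which is what $\pi_\mu$ would be if the gradients cancelled exactly.

A *block* is a sequence of at most $B$ draws. Each draw is made from $\pi_\mu$ for the current $\mu$. Drawing $h$ causes the update
$$\mu\leftarrow\mu\,e^{\alpha gh}/\mu[e^{\alpha gh}].\tag{3}$$
The block ends when $\bot$ is drawn or after $B$ draws. The same process with $\pi'_\mu$ defines $P_2$'s prediction of the law of the block. We transmit a whole block with one call to Lemma 1, so a draw can cost much less than one bit.

### 4.2 The Training Stage

To *evaluate* a tree $h$, each party announces $\nu_m[gh]$ rounded to the nearest multiple of $\tau$. If the sum is $\hat G$, the step size is $\eta(h)=\mathrm{sign}(\hat G)\max(|\hat G|-\tau,0)$. Thus
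$$|G_f(h)|\le|\eta(h)|+2\tau,\qquad \eta(h)\,G_f(h)\ge\eta(h)^2,\qquad|\eta(h)|\le1.\tag{4}$$

After each step, the parties *rescale* the model by a factor in $[0,1]$ found by bisection. This does not increase the loss, and it ensures
$$-G_f(f)\le\varepsilon/2.\tag{5}$$
Lemma 2 in Appendix A gives the details.

**Algorithm 1: One round of RootFL**

1. $P_1$ samples a block and transmits it by Lemma 1, with $P_2$ using its predicted law. Both parties update $\mu$.
2. Draw a public uniform index $t\in[B]$. If the block has at least $t$ draws, let $\mu_t$ be the summary just before draw $t$. Then $P_2$ transmits a sample from $\pi'_{\mu_t}$ by Lemma 1, with $P_1$ using $\pi_{\mu_t}$. This sample and draw $t$ become *candidates*, except that $\bot$ is discarded.
3. If the block ended with $\bot$, then $P_2$ maximizes $\mu[gh]+\nu_2[gh]$ over $h\in\mathcal H$. If the maximum is at most $5\alpha$, it declares the round *final*. Otherwise it names a maximizer as a further candidate, and the round is called *greedy*.
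4. Evaluate the candidates. Choose the one, $h$, with the largest $|\eta(h)|$, and put $\eta=\eta(h)$. If there is no candidate, put $\eta=0$.
5. If the round is final, output $f$. Otherwise replace $f$ by $f+\eta h$ and rescale.

Each call to Lemma 1 uses fresh coins and $\delta=1/(200K)$. The protocol aborts with output zero if it would exceed $K$ rounds or the communication bound of Theorem 1.

## 5 Theoretical Analysis

### 5.1 The Error and Communication of RootFL

**Theorem 1.** *For two parties, every admissible loss and every input, RootFL achieves (1) with probability at least $0.9$. Its output is a linear combination of at most $K$ members of $\mathcal H$ with coefficients in $[-1,1]$. Its cost is*
$$O(K\log^2K+\sqrt b\,\Lambda/\alpha^2)=\tilde O\Big(\frac{\sqrt b\,\log|\mathcal H|\;R^2}{\varepsilon^2}\Big).$$

For $k$-leaf trees, the output is an ordinary GBDT. Up to logarithms of $q$ and $|\mathcal Y|$, the cost is $\tilde O(k\sqrt d\,R^2/\varepsilon^2)$, regardless of the number of records. The theorem also gives agnostic classification.

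**Corollary 1.** *Let $y\in\{\pm1\}$ and $0<\gamma\le1$. Using $\tilde O(\sqrt b\log|\mathcal H|/\gamma^3)$ bits, two parties can find, with probability at least $0.9$, a function $u:\mathcal X\to[-1,1]$ with $\nu[yu]\ge\max_{h\in\mathcal H}\nu[yh]-2\gamma$.*

If $\mathcal H$ consists of classifiers, predicting $+1$ with probability $(1+u)/2$ has error within $\gamma$ of the best one. Both proofs are in Appendix A.

### 5.2 A Matching Lower Bound

**Theorem 2.** *There are constants $c,d_0>0$ such that the following holds for $d\ge d_0$ and $2\le k\le2^{d/2}$. Consider $k$-leaf trees on $\{0,1\}^d$ with the logistic loss, $R=1$ and $\varepsilon=0.03$. Every two-party protocol that achieves (1) with probability at least $2/3$ on all inputs costs at least $ck\sqrt d$ bits.*

The bound allows any number of rounds and any output function. In the hard instance, the parties must either memorize many records or locate many hidden features. The proof is in Appendix B.

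Hence the product $\sqrt b\log|\mathcal H|$ in Theorem 1 is optimal up to logarithmic factors. The same product is the optimal sample size for differentially private query release (Bun, Ullman, and Vadhan 2014).

### 5.3 More Than Two Parties

With three or more parties, no two local gradients need to cancel. We restore pairwise cancellation by also learning to predict which party a record came from.

**Theorem 3.** *Let $\mathcal Y\subseteq[-1,1]$ and $\ell(t,y)=\psi(t)-yt/2+\chi(y)$ with $\psi$ continuous. Then $M$ parties can achieve (1) with probability at least $0.9$ at cost*
$$\tilde O\big(M^2\sqrt b\,\log^2|\mathcal H|\,(R/\varepsilon)^5\big).$$

This covers the logistic loss and the squared loss $(t-y)^2/4$. The output here is a nonlinear combination of GBDTs. The proof is in Appendix C.

### 5.4 Privacy Level and Test Error

**Theorem 4.** *Consider two parties and the logistic loss. Let $C$ be the cost in Theorem 1, let $f$ be the output, and let $c=\max(R,\ln(1/\varepsilon))$.*

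*(a) Suppose a party, using its own data and any background knowledge, can guess a given record of the other party with probability at most $2^{-s}$. After the protocol, it can do so with probability at most $2^{C-s}$.*

*(b) Suppose the records are independent and those of $P_m$ have law $\mathcal D_m$. With probability at least $0.8$, the excess loss of $\mathrm{clip}_c f$ over $\mathcal F_R$ on the population $\sum_m(N_m/N)\mathcal D_m$ is at most $2\varepsilon+O(c\sqrt{C/N})$.*

*(c) Let $\varepsilon_p,\delta_p\in(0,1/2]$. There is a threshold*
$$N_0=\tilde O\big(b\log^2|\mathcal H|\,(R/\varepsilon)^4\log(1/\delta_p)/\varepsilon_p\big)$$
*such that, if $N_1,N_2\ge N_0$, some protocol of cost $C$ is $(\varepsilon_p,\delta_p)$-differentially private for each party's records and achieves (1), with $9\varepsilon$ in place of $\varepsilon$, with probability at least $0.8$.*

The privacy model of Li, Wen, and He requires only that many inputs be consistent with a party's view. Part (a) is a quantitative counterpart. For fixed $R,\varepsilon$ and $k\le d^{0.49}$, a record with $\Omega(d)$ bits of uncertainty keeps almost all of them. It does not exclude membership inference, which is addressed by (c). The proof is in Appendix D.

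### 5.5 Computation Overhead

As stated, RootFL stores a distribution on $\mathcal Z$, searches over $\mathcal H$, and applies Lemma 1 to an exponentially large set of blocks. It also uses many rounds. Our results determine the communication complexity, and we do not claim a practical implementation.

## 6 Conclusions

Two parties can match pooled training of $k$-leaf tree ensembles with $\tilde\Theta(k\sqrt d)$ bits, however their data differ. The protocol uses agreement between their gradient statistics to shorten messages, and disagreement to improve the model. It remains open to find the optimal dependence on $M$ and $\varepsilon$, and to reach the same bound for deep trees with efficient local computation.

## A Proof of Theorem 1

Since $\sqrt b/\Lambda\le B\le b$, the parameters satisfy
$$\tau\le\alpha/2,\qquad KB\le7b/\alpha^2,\qquad K\le7\sqrt b\,\Lambda/\alpha^2.\tag{6}$$

**Lemma 2.** *If $\|f\|_\infty\le K$, the parties can use $O(\log^2K)$ bits to find $\lambda\in[0,1]$ such that $L(\lambda f)\le L(f)$ and $\lambda f$ satisfies (5).*

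*Proof.* Let $\varphi(\lambda)=L(\lambda f)$. Its derivative is nondecreasing, bounded by $K$ in absolute value, and $K^2$-Lipschitz. Also, $-G_{\lambda f}(\lambda f)=\lambda\varphi'(\lambda)$.

The parties can estimate $\varphi'(\lambda)$ within $\varepsilon/8$ using $O(\log K)$ bits. Call $\lambda$ *high* if the estimate exceeds $\varepsilon/8$, and *low* otherwise. High points have $\varphi'>0$, and low points have $\varphi'\le\varepsilon/4$.

If 1 is low, return 1. Otherwise, if 0 is high, return 0. In the remaining case, bisect with a low left endpoint and a high right endpoint until they are within $\varepsilon/(4K^2)$. Return the right endpoint $\lambda$. It has $0<\varphi'(\lambda)\le\varepsilon/2$, which gives both claims. ∎

The next lemma relates the cost of a draw to its value for boosting. Put $G_f(\bot)=0$, and define
$$D(\mu)=\mathrm{KL}(\pi_\mu\|\pi'_\mu)+\mathrm{KL}(\pi'_\mu\|\pi_\mu),\qquad S(\mu)=\pi_\mu[G_f^2]+\pi'_\mu[G_f^2].$$

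**Lemma 3.** $D\le\min(\beta^2S,\;2\beta\sqrt S)$.

*Proof.* The function $\ln(\pi/\pi')-\beta G_f$ is constant on $\mathcal H\cup\{\bot\}$. By Cauchy–Schwarz,
$$D=\beta\sum(\pi-\pi')G_f=\beta\sum(\sqrt\pi-\sqrt{\pi'})(\sqrt\pi+\sqrt{\pi'})G_f\le\beta\,\mathrm{Hel}(\pi,\pi')\sqrt{2S}.$$
Now use $\mathrm{Hel}^2\le D/2$ for the first bound and $\mathrm{Hel}^2\le2$ for the second. ∎

We analyze an ideal execution. It has at most $K$ rounds and no communication limit, and after each call to Lemma 1 the receiver is handed the sender's sample. There are at most $2K$ calls. So, except with probability $0.01$, the real execution follows the ideal one for as long as the communication limit is not reached.

**Step 1: The summary makes progress.** Write $e(h)=\nu_1[gh]-\mu[gh]$. Call a draw *typical* if it is a tree $h$ with $e(h)\ge\alpha$, or if it is $\bot$ and $\max_he(h)\le3\alpha$.

Comparing with the weight of $\bot$, the trees with $e(h)<\alpha$ have total probability at most $|\mathcal H|e^{-\Lambda}$. If $\max_he(h)>3\alpha$, then $\bot$ has probability at most $e^{-\Lambda}$. By (6), all draws are typical except with probability
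$$KB(|\mathcal H|+1)e^{-\Lambda}\le0.01.$$

Extend $\nu_1$ to a probability measure $\bar\nu_1$ by putting the missing mass on the dummy record. Initially $\mathrm{KL}(\bar\nu_1\|\mu)\le b$. By Hoeffding's lemma, a typical update (3) lowers this divergence by
$$\alpha\nu_1[gh]-\ln\mu[e^{\alpha gh}]\ge\alpha e(h)-\alpha^2/2\ge\alpha^2/2.$$
This potential does not depend on $f$. So if all draws are typical, there are at most $2b/\alpha^2$ updates in the entire execution.

**Step 2: The model makes progress.** By (2) and (4), a step lowers $L$ by at least $\eta^2/2$. Since $L(0)\le1$ and $L\ge0$, we always have
$$\sum_{\text{rounds}}\eta^2\le2.\tag{7}$$
The sum includes the final round, because its step could have been taken. All coefficients of $f$ lie in $[-1,1]$, so $\|f\|_\infty\le K$ and Lemma 2 applies throughout.

**Step 3: Termination and accuracy.** Suppose all draws are typical. When $\bot$ is drawn, the symmetry of $\mathcal H$ gives $|e(h)|\le3\alpha$ for every $h$. Thus $\mu[gh]+\nu_2[gh]$ is within $3\alpha$ of $G_f(h)$.

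In a greedy round, the named tree has $G_f(h)\ge2\alpha$, so $|\eta|\ge\alpha$ by (4) and (6). By (7), there are at most $2/\alpha^2$ greedy rounds. By Step 1, at most $2b/(\alpha^2B)$ blocks contain no $\bot$. Every other round is final, so a final round occurs within $K$ rounds.

In that round, $G_f(h)\le8\alpha$ for all $h\in\mathcal H$. For $f^*\in\mathcal F_R$, convexity and (5) give
$$L(f)-L(f^*)\le G_f(f^*)-G_f(f)\le8R\alpha+\varepsilon/2=\varepsilon.$$

**Step 4: Communication.** Condition on the start of a round. By the chain rule, the divergence between the true and predicted laws of the block is $\mathbb E\sum_i\mathrm{KL}(\pi_{\mu_i}\|\pi'_{\mu_i})$, where $i$ runs over the draws actually made. The expected divergence in line 2 is $B^{-1}\mathbb E\sum_i\mathrm{KL}(\pi'_{\mu_i}\|\pi_{\mu_i})$. Summing over rounds, the calls to Lemma 1 have total expected cost
$$O\Big(\mathbb E\sum_{\text{draws}}D+K\log K\Big).\tag{8}$$

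Within a round, the index $t$ is independent of the block. Whether draw $t$ occurs is determined by the earlier draws, and given those, it has law $\pi_{\mu_t}$. So the sum of $G_f^2$ over the two samples in line 2, taken as zero if they are absent, has expectation $B^{-1}\mathbb E\sum_iS(\mu_i)$. By (4), this sum is at most $2(|\eta|+2\tau)^2\le4\eta^2+16\tau^2$. With (7),
$$\mathbb E\sum_{\text{draws}}S\le B(8+16K\tau^2)=24B.$$

If $\Lambda\le\sqrt b$, then $B\le2\sqrt b/\Lambda$, and the first bound of Lemma 3 gives
$$\mathbb E\sum D\le24B\beta^2\le48\sqrt b\,\Lambda/\alpha^2.$$
If $\Lambda>\sqrt b$, then $B=1$. The second bound of Lemma 3, Cauchy–Schwarz and (6) give
$$\mathbb E\sum D\le2\beta\sqrt{24\cdot7b/\alpha^2}\le26\sqrt b\,\Lambda/\alpha^2.$$

By Markov's inequality, the calls to Lemma 1 cost at most 100 times (8), except with probability $0.01$. Evaluation and rescaling cost $O(K\log^2K)$. When all draws are typical, naming trees in greedy rounds costs $O(\log|\mathcal H|/\alpha^2)$. This gives the stated bound, with total failure probability at most $0.03$. ∎

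**Proof of Corollary 1.** Let $\varphi(s)$ equal $0$ for $s\le0$, $s^2/(2\gamma)$ for $0\le s\le\gamma$, and $s-\gamma/2$ for $s\ge\gamma$. Then $s_+-\gamma/2\le\varphi(s)\le s_+$, and $\ell(t,y)=\varphi(1-\sqrt\gamma\,yt)$ is admissible. Apply Theorem 1 with $R=\gamma^{-1/2}$ and $\varepsilon=\gamma$, and let $u=\mathrm{clip}_1(\sqrt\gamma f)$. For every $h\in\mathcal H$,
$$\nu[1-yu]\le L(f)+\gamma/2\le L(Rh)+3\gamma/2\le\nu[1-yh]+3\gamma/2.\qquad∎$$

## B Proof of Theorem 2

**The instance.** Let $r$ be the largest power of two with $2r\le k$, and let $n=\lceil\sqrt d\rceil$. The first $\log_2r$ features encode a group $s\in[r]$. There remain $d'\ge d/2$ features. In each group, $P_1$ has $n$ positive records and $P_2$ has $n$ negative records. The *cell* $X_{sj}\in\{0,1\}^n\times\{0,1\}^n$ lists the values of feature $j\in[d']$ on these records.

Put $\Gamma=\lceil5\sqrt n\rceil$. For $\kappa=0,\dots,\Gamma$, let $\lambda_\kappa$ be the law of $2n$ independent bits with mean $\sin^2(\kappa\pi/(2\Gamma))$. Choose the following parameters independently and uniformly:

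- a bit $\xi_s$ and a feature $J_s\in[d']$ for each group;
- a level $\kappa_{sj}\in\{0,\dots,\Gamma\}$ for each cell.

Call their collection $\theta$. If $\xi_s=1$ and $j=J_s$, set $X_{sj}=(\mathbf 1,\mathbf 0)$. Draw every other cell independently from $\lambda_{\kappa_{sj}}$. Given $\theta$, the two parties' inputs are independent.

Consider a protocol of cost $C$ with outputs $f_1,f_2$, and put $u_m=\tanh(f_m/2)$. Let $a_{ms}$ be the mean of $u_m$ over the records of $P_m$ in group $s$. Define
$$Z_s=\mathbf 1\{f_1=f_2\}\max\Big(\frac{a_{1s}-a_{2s}}2,\,0\Big)\in[0,1].$$

**Step 1: Success forces correlation.** Take the tree that reads $s$, then outputs $2x_{J_s}-1$ if $\xi_s=1$ and outputs 0 otherwise. It has at most $2r$ leaves and lies in $\mathcal F_1$. Its loss is at most $\ln2-0.379\,\bar\xi$, where $\bar\xi$ is the mean of the $\xi_s$. Also,
$$\ln(1+e^{-yt})=\ln2-\ln(1+y\tanh(t/2))\ge\ln2-y\tanh(t/2).$$
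So success implies $r^{-1}\sum_sZ_s\ge0.379\,\bar\xi-0.03$. Success has probability at least $2/3$ on every input, $Z_s\ge0$, and $\mathbb E\bar\xi=1/2$. Hence
$$\frac1r\sum_s\mathbb EZ_s\ge0.1.\tag{9}$$

**Step 2: Groups with $\xi_s=0$ have little correlation.** Fix $\theta$ and all coins. In such a group, all $2n$ feature vectors are i.i.d. from some law $Q_s$. Let $\hat Q_{ms}$ be the empirical law of those held by $P_m$. Then
$$Z_s\le\tfrac12\big|(\hat Q_{1s}-Q_s)[u_2]\big|+\tfrac12\big|(\hat Q_{2s}-Q_s)[u_1]\big|.$$

Given also the input of $P_2$, the function $u_2$ has at most $2^C$ possible values. Write each absolute value as a maximum over a sign. Then $\sum_{s:\xi_s=0}|(\hat Q_{1s}-Q_s)[u_2]|$ is at most the maximum of $2^{C+r}$ centered variables, each subgaussian with variance proxy $r/n$. Its expectation is at most $\sqrt{2\ln2\,(C+r)r/n}$. The other term is symmetric. Since $\Pr[\xi_s=0]=1/2$,
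$$\frac1r\sum_s\mathbb E[Z_s\mid\xi_s=0]\le3\sqrt{\frac{C+r}{rn}}.\tag{10}$$

**Step 3: The transcript barely depends on $\xi_s$.** Let the parties also announce 10-bit random hashes of their outputs, and every $a_{ms}$ to within $0.005$. The extended transcript $\Pi$ has length at most $C'$, where $C+r\le C'\le C+O(r)$. It determines numbers $\hat Z_s\in[0,1]$ with $\mathbb E|\hat Z_s-Z_s|\le0.01$ on every input.

Let $\delta_s$ be the total variation distance between the laws of $\Pi$ given $\xi_s=0$ and given $\xi_s=1$. Then
$$\mathbb EZ_s\le\mathbb E[Z_s\mid\xi_s=0]+0.01+\delta_s.\tag{11}$$

Fix a cell $(s,j)$. Let $\omega$ consist of all coins and all parameters other than $\xi_s$, $J_s$ and $\kappa_{sj}$. Given $\omega$, let $\Pi_z$ be the law of the transcript when $X_{sj}=z$ and the other cells are drawn as if $\xi_s=0$. Define
$$\Pi^\kappa=\mathbb E_{z\sim\lambda_\kappa}\Pi_z,\qquad I_\kappa=\mathbb E_{z\sim\lambda_\kappa}\mathrm{KL}(\Pi_z\|\Pi^\kappa),\qquad \bar I_{sj}=\frac1{\Gamma+1}\sum_\kappa I_\kappa.$$
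Then $\mathbb E_\omega\bar I_{sj}=I(X_{sj};\Pi\mid\theta,\text{coins},\xi_s=0)$. The cells are independent given $\theta$, so
$$\sum_{s,j}\mathbb E_\omega\bar I_{sj}\le2\sum_{s,j}I(X_{sj};\Pi\mid\theta,\text{coins})\le2C'.\tag{12}$$

Neighboring levels satisfy
$$\mathrm{Hel}^2(\lambda_\kappa,\lambda_{\kappa+1})=2-2\cos^{2n}\frac{\pi}{2\Gamma}\le\frac{n\pi^2}{2\Gamma^2}<\frac14.$$
Thus the measure $\min(\lambda_\kappa,\lambda_{\kappa+1})$ has mass at least $1/2$. Integrate the inequality
$$\mathrm{Hel}^2(\Pi^\kappa,\Pi^{\kappa+1})\le2\,\mathrm{Hel}^2(\Pi_z,\Pi^\kappa)+2\,\mathrm{Hel}^2(\Pi_z,\Pi^{\kappa+1})$$
against this measure. The result is $\mathrm{Hel}^2(\Pi^\kappa,\Pi^{\kappa+1})\le4(I_\kappa+I_{\kappa+1})$. By the triangle inequality and Cauchy–Schwarz, any two of the laws $\Pi^\kappa$ are within Hellinger distance
$$W=\sqrt8\,(\Gamma+1)\sqrt{\bar I_{sj}}.$$
These laws include $\Pi^0=\Pi_{\mathbf{00}}$ and $\Pi^\Gamma=\Pi_{\mathbf{11}}$.

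We now use the Pythagorean argument of Bar-Yossef et al. The parties' remaining inputs are independent, so the probability of a transcript $T$ factors as $\Pi_{z_1z_2}(T)=v_T(z_1)\,w_T(z_2)$. Applying the AM–GM inequality to $w_T(\mathbf 0)$ and $w_T(\mathbf 1)$ gives
$$\sum_T\sqrt{\Pi_{\mathbf{00}}\Pi_{\mathbf{11}}}\le\frac12\sum_T\sqrt{\Pi_{\mathbf{00}}\Pi_{\mathbf{10}}}+\frac12\sum_T\sqrt{\Pi_{\mathbf{01}}\Pi_{\mathbf{11}}}.$$
The last sum is at most 1. Therefore $\mathrm{Hel}^2(\Pi_{\mathbf{00}},\Pi_{\mathbf{10}})\le2\,\mathrm{Hel}^2(\Pi_{\mathbf{00}},\Pi_{\mathbf{11}})\le2W^2$. As $\Gamma+1\le7\sqrt n$, for every $\kappa$ we get
$$\mathrm{TV}(\Pi_{\mathbf{10}},\Pi^\kappa)\le(1+\sqrt2)W\le49\sqrt{n\bar I_{sj}}.$$

Given $\xi_s=1$ and $J_s=j$, the transcript has law $\mathbb E_\omega\Pi_{\mathbf{10}}$. Given $\xi_s=0$, it has law $\mathbb E_{\omega,\kappa}\Pi^\kappa$. Convexity of total variation, Jensen's inequality and (12) give
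$$\frac1r\sum_s\delta_s\le49\sqrt{\frac{2nC'}{rd'}}.\tag{13}$$

**Conclusion.** Combine (9), (10), (11) and (13), using $\sqrt d\le n\le2\sqrt d$ and $d'\ge d/2$. We obtain
$$0.09\le142\sqrt{\frac{C'}{r\sqrt d}}.$$
So $C+O(r)=\Omega(r\sqrt d)$. Since $r>k/4$, the theorem follows for large $d$. ∎

## C Proof of Theorem 3

Let $\gamma=\varepsilon/(20R)$. Split each party's data into two measures on $\mathcal X$:
$$\nu_i^\pm(x)=\sum_y\nu_i(x,y)\,\frac{1\pm y}2.$$
The parties maintain $2M$ public positive functions $\rho_i^\pm$ on $\mathcal X$ that sum to 1, initially all equal. The potential
$$\Psi=-\sum_i\big(\nu_i^+[\ln\rho_i^+]+\nu_i^-[\ln\rho_i^-]\big)$$
is nonnegative and starts at $\ln(2M)$.

Let $p=\sum_i\rho_i^+$. The current prediction $f(x)$ is the smallest minimizer of $\psi(t)-(p(x)-\frac12)t$ over $|t|\le R$. For each pair $(i,j)$, define
$$\Delta_{ij}(\phi)=\nu_i^+[\rho_j^-\phi]-\nu_j^-[\rho_i^+\phi].$$
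Their sum is $\Delta(\phi)=\nu[(\frac{1+y}2-p)\phi]$.

**One iteration.** Let $\mathcal H'=\mathcal H\cup\{\pm f/R\}$. Each ordered pair $(i,j)$ acts as follows, with one party playing both roles if $i=j$.

The two parties announce $\nu_i^+[\rho_j^-]$ and $\nu_j^-[\rho_i^+]$, each rounded up to a positive multiple of $M^{-2}$. Let $o_{ij}$ be the sum of the announced values. The unrounded values total $\sum_i(\nu_i^+[1-p]+\nu_i^-[p])\le1$, so $\sum_{ij}o_{ij}\le3$.

They run Corollary 1 on $\mathcal H'$, with positive examples $\rho_j^-\nu_i^+/o_{ij}$ and negative examples $\rho_i^+\nu_j^-/o_{ij}$. Party $P_i$ broadcasts its output $u$ as a list of trees, step sizes and scale factors. This takes $\tilde O(\sqrt b\log^2|\mathcal H|/\gamma^3)$ bits. The pair then announces a number $\eta$ with
$$\Delta_{ij}(u)/o_{ij}-\gamma\le\eta\le\Delta_{ij}(u)/o_{ij}.$$

They repeat this $O(\log(M/\gamma))$ times and keep the result $(u_{ij},\eta_{ij})$ with the largest $\eta$. If that value is negative, they use $(0,0)$. Thus we always have $0\le\eta_{ij}\le1$ and $o_{ij}\eta_{ij}\le\Delta_{ij}(u_{ij})$. If at least one repetition succeeds, then also
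$$\max_{\phi\in\mathcal H'}\Delta_{ij}(\phi)\le o_{ij}(\eta_{ij}+3\gamma).\tag{14}$$

If $\sum_{ij}o_{ij}\eta_{ij}\le\gamma$, all parties output $f$. Otherwise they simultaneously update
$$\rho_i^+\leftarrow\rho_i^+\Big(1+\tfrac12\sum_j\eta_{ij}\rho_j^-u_{ij}\Big),\qquad\rho_j^-\leftarrow\rho_j^-\Big(1-\tfrac12\sum_i\eta_{ij}\rho_i^+u_{ij}\Big).$$

**Number of iterations.** The update preserves positivity and the sum of the $\rho_i^\pm$. We have $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$. By Cauchy–Schwarz, $(\sum_j\eta_{ij}\rho_j^-u_{ij})^2\le\sum_j\eta_{ij}^2\rho_j^-$, and likewise for the other sum. Hence $\Psi$ falls by at least
$$\frac12\sum_{ij}\eta_{ij}\Delta_{ij}(u_{ij})-\frac14\sum_{ij}o_{ij}\eta_{ij}^2\ \ge\ \frac14\sum_{ij}o_{ij}\eta_{ij}^2\ \ge\ \frac{\gamma^2}{12}.$$
There are therefore $O(\log(2M)/\gamma^2)$ iterations, which gives the stated cost. By a union bound, (14) holds for all pairs in all iterations with probability at least $0.9$.

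**Accuracy.** At termination, (14) gives $\Delta(\phi)\le10\gamma$ for all $\phi\in\mathcal H'$. We finish with the argument of Gopalan et al. (2023). Write
$$\ell(t,y)=\Big[\psi(t)-\big(p-\tfrac12\big)t\Big]-\Big(\frac{1+y}2-p\Big)t+\chi(y).$$
The prediction $f(x)$ minimizes the bracket over $[-R,R]$. Thus, for $f^*\in\mathcal F_R$,
$$L(f)-L(f^*)\le\Delta(f^*)+\Delta(-f)\le20R\gamma=\varepsilon.\qquad∎$$

## D Proof of Theorem 4

(a) Without running the protocol, the party can sample the coins, pick one of the at most $2^C$ transcripts uniformly, and apply its guessing strategy. This succeeds with at least $2^{-C}$ times the probability of success after the protocol.

For the other parts, note that clipping at $c$ raises the logistic loss by at most $e^{-c}\le\varepsilon$. Clipped losses lie in $[0,1+c]$.

(b) Given the coins and the data of $P_2$, the output of $P_2$ lies in a set of at most $2^C$ functions that is independent of the data of $P_1$. By Hoeffding's inequality and a union bound, with probability $0.99$ its clipped empirical loss on $P_1$ is within $O(c\sqrt{C/N_1})$ of its loss on $\mathcal D_1$. The same holds with the parties exchanged.

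When the outputs agree, weighting these bounds by $N_m/N$ gives a total deviation $O(c\sqrt{C/N})$. With probability $0.99$, the empirical loss of a fixed population minimizer in $\mathcal F_R$ deviates by $O(c/\sqrt N)$. The claim now follows from Theorem 1.

(c) We use the following known result (Hardt and Rothblum 2010; Hardt, Ligett, and McSherry 2012). Let $\mathcal Q$ be a finite family of functions $\mathcal Z\to[0,1]$. Given $\tilde O(\sqrt b\log|\mathcal Q|\log(1/\delta_p)/(\zeta^2\varepsilon_p))$ records, an $(\varepsilon_p,\delta_p)$-differentially private algorithm outputs a distribution on $\mathcal Z$ that, with probability at least $0.95$, matches all their empirical means within $\zeta$.

Let $\mathcal G$ consist of the functions $\mathrm{clip}_c(\sum_{t\le K}a_th_t)$ with $h_t\in\mathcal H$ and $|a_t|\le1$. Rounding the coefficients gives an $\varepsilon$-net of $\mathcal G$ in the supremum norm, whose size has logarithm $O(K\log(|\mathcal H|K/\varepsilon))$.

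Each party privately computes a distribution that matches the losses of this net within $\varepsilon$. By (6), $N_0$ records suffice. The parties run RootFL on these distributions, weighted by $N_m/N$, and clip the output. Privacy follows by post-processing.

Let $\tilde L$ be the resulting synthetic pooled loss. With probability at least $0.9$, we have $|\tilde L-L|\le3\varepsilon$ on $\mathcal G$.

Let $f^*=R\,\mathbb Eh$ minimize $L$ over $\mathcal F_R$, and average $K$ independent copies of $Rh$. By smoothness, the expected loss of this average is at most $L(f^*)+R^2/(2K)\le L(f^*)+\varepsilon$. Fix a realization $f^\circ\in\mathcal F_R\cap\mathcal G$ meeting this bound. When RootFL also succeeds,
$$L(\mathrm{clip}_cf)\le\tilde L(f)+4\varepsilon\le\tilde L(f^\circ)+5\varepsilon\le L(f^\circ)+8\varepsilon\le L(f^*)+9\varepsilon.\qquad∎$$
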